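\documentclass{article}
\usepackage[letterpaper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\FF}{\mathbb F}
\newcommand{\cH}{\mathcal H}
\newcommand{\V}{\mathcal V}
\newcommand{\U}{\mathcal U}
\newcommand{\T}{\mathcal T}
\newcommand{\cu}{\underline c}
\newcommand{\Vu}{\underline V}
\newcommand{\vmin}{v^{\min}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\allowdisplaybreaks

\title{Asset-liability management with fixed-term securities\\ and non-hedgeable risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

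\begin{document}
\maketitle

\begin{abstract}
We study an investor who consumes, trades liquid assets, buys fixed-term assets at time zero, and must respect lower bounds on consumption and terminal wealth. Havrylenko (2025) treats this problem in a Black--Scholes market with one hedgeable fixed-term asset. We allow several such assets, intermediate payments, and non-hedgeable risk both in the payments and in the liquid market. Utility functions are general, subject to finiteness conditions. When non-hedgeable information arrives at finitely many fixed dates, we obtain the optimal strategies and the minimal initial capital in semi-closed form. When it is any information flow independent of the traded Wiener process, these formulas converge to the solution as the mesh $h$ of the dates tends to zero.

We bound the error in two cases. In the first, the liquid market is complete, and the fixed-term assets pay only at the horizon and carry exponential L\'evy risk that can come arbitrarily close to total loss. Under bounded relative risk aversion and a moment condition, our strategy needs at most $e^{\kappa h}$ times the capital in excess of the minimum to match the optimum, with $\kappa$ explicit. Neither the order nor the constant can be improved over this class. In the second, the fixed-term assets are hedgeable and the liquid market is a Lipschitz factor model with additive noise. Under a growth condition, the error is $O(\sqrt h)$.
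\end{abstract}

\section{Introduction}

\textbf{Motivation.} Insurers, pension funds and households hold loans, property and private equity that cannot be sold before maturity. Part of the risk of these holdings cannot be hedged, and their owners learn about it gradually, for instance from appraisals. Meanwhile they must fund a minimal payout and a terminal liability without borrowing against the illiquid position.

\citet{H25} models such an investor. His main result, Proposition 3.9, describes the optimal strategies when the liquid market is a complete Black--Scholes market and the fixed-term payoff can be replicated in it. His Section 5 names two harder cases. For an incomplete liquid market, it leaves open whether the problem is tractable for general utility functions. For a non-hedgeable fixed-term asset, it outlines only a numerical procedure.

\textbf{Goal.} We extend that result to both cases. We keep general utility functions, the two almost-sure lower bounds and the solvency requirement, and we let the investor react to non-hedgeable information as it arrives.

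\textbf{Literature overview.} Three strands of work on portfolio optimization (PO) are relevant.

\textit{PO with lower bounds or fixed-term assets.} \citet{T01} and \citet{K05} impose a floor on terminal wealth, and \citet{LN06} add a floor on consumption. \citet{DS16} introduce the model of fixed-term assets used here, together with the method of first fixing the position and then optimizing over it. They admit non-hedgeable risk, as do \citet{DWZ22}, by averaging it out of the terminal utility. This corresponds to learning about it only at maturity. \citet{H25} combines floors and fixed-term assets in the hedgeable case.

\textit{Duality in incomplete markets.} \citet{HK04} and \citet{MS20} prove existence and dual characterizations for PO with random endowment in semimartingale markets, the latter under a no-borrowing constraint. The dual problem is again infinite-dimensional, so these results do not give formulas for the strategies.

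\textit{Separating hedgeable from non-hedgeable risk.} Alternating between the two kinds of risk is an established idea in valuation \citep{MZ04,PS14}. The work closest to our method is \citet{NZ13}. For general utility in a Markovian factor model, they split the Hamilton--Jacobi--Bellman equation into a complete-market equation and a linear one, prove convergence, and construct $\varepsilon$-optimal portfolios. \citet{HL16} obtain a convergence rate for a splitting scheme under exponential utility. Both papers use viscosity solutions. We instead read each splitting as the exact solution under a modified filtration, so our upper bounds are information relaxations in the sense of \citet{BSS10}. \citet{BD21} study a different information friction, namely delayed observation of the traded asset itself.

\textbf{Contribution.} All results are proved under the finiteness conditions of Assumption \ref{ass}.
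\begin{enumerate}
\item Theorem \ref{thm:main} solves the problem in semi-closed form when non-hedgeable information arrives at finitely many fixed dates. Coefficients and payments may be path-dependent.
\item Theorem \ref{thm:limit} treats any information flow independent of the traded Wiener process. The values given by our formulas converge monotonically. Consumption and terminal wealth converge, and the portfolios converge along subsequences.
\item Theorem \ref{thm:levy} treats non-hedgeable exponential L\'evy payoffs in a complete liquid market under Assumption \ref{ass:levy}, which covers an imperfectly correlated geometric Brownian motion with power utility. It gives an explicit error bound of first order in the mesh $h$. The bound does not depend on the horizon, the liquid market or the utility of consumption. It is sharp over this class (Proposition \ref{prop:sharp}).
\item Theorem \ref{thm:factor} gives the error $O(\sqrt h)$ for hedgeable fixed-term assets in a Lipschitz factor model with additive noise, under a growth condition.
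\end{enumerate}
We know of no earlier error bounds of this kind for general utility functions under almost-sure floors. We also correct the minimal capital in \citet{H25}, which is too large whenever the fixed-term asset costs less than its replication (Corollary \ref{cor}).

\textbf{Paper structure.} Section \ref{sec:frame} sets up the problem and Section \ref{sec:method} solves it. Section \ref{sec:explicit} treats special cases and error bounds, and Section \ref{sec:concl} concludes. The proofs are in the two appendices.

\section{Portfolio optimization framework}\label{sec:frame}

Let $\FF=(\F(t))_{t\in[0,T]}$ satisfy the usual conditions, and let $W$ be a $d$-dimensional $\FF$-Wiener process with natural filtration $\FF^W$. All $\sigma$-fields are completed, and $\F(0)$ need not be trivial. The liquid market has a bank account with bounded rate $r$ and $d$ risky assets driven by $W$. Their volatility matrix $\sigma$ is invertible and their market price of risk is $\gamma$. These coefficients are $\FF$-progressive, and $\int_0^T|\gamma|^2dt<\infty$ a.s. Put
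\[
Z(t)=\exp\Bigl(-\int_0^t\bigl(r+\tfrac12|\gamma|^2\bigr)ds-\int_0^t\gamma^\top dW\Bigr).
\]
Since $\FF$ may be larger than $\FF^W$, the market is in general incomplete.

There are $m$ fixed-term assets with prices $F_0\in(0,\infty)^m$. At each date $t$ of a finite set $\T\subset(0,T]$ with $T\in\T$, they pay an $\F(t)$-measurable vector $F(t)\in\R^m_+$.

A \emph{strategy} $(\psi,\theta,c)$ consists of a deterministic position $\psi\in\R_+^m$ and progressive processes $\theta$ and $c\ge0$ with $\int_0^T(|\theta|^2+c)\,dt<\infty$ a.s. Here $c$ is the consumption rate and $\theta=X\sigma^\top\pi$, where $\pi$ is the relative portfolio. The liquid wealth $X$ is right-continuous and starts at $X(0)=v_0-\psi^\top F_0$. It jumps by $\psi^\top F(t)$ at $t\in\T$, and otherwise follows
\begin{equation}\label{eq:X}
dX=(rX-c)\,dt+\theta^\top(\gamma\,dt+dW).
\end{equation}
Thus $X(T)$ is the total terminal wealth. Given floors $\cu,\Vu\ge0$, the strategy is \emph{admissible} for the capital $v_0$ if $X\ge0$, $c\ge\cu$ and $X(T)\ge\Vu$ a.s. The problem is
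\begin{equation}\label{eq:P}\tag{P}
\V(v_0)=\sup_{(\psi,\theta,c)\text{ admissible}}\E\Bigl[\int_0^TU_1(t,c(t))\,dt+U_2(X(T))\Bigr].
\end{equation}
We write $\vmin$ for the infimum of the capitals that have an admissible strategy. The admissible quadruples $(v_0,\psi,\theta,c)$ form a convex set, so $\V$ is concave.

For $b\ge0$, let $\U(b)$ be the class of continuous, strictly increasing, strictly concave functions $u:[b,\infty)\to[0,\infty)$ that are $C^1$ on $(b,\infty)$ with $u'(\infty)=0$. For $u\in\U(b)$ and $y>0$ let
\[
\widetilde u(y)=\max_{x\ge b}\{u(x)-y(x-b)\}\ge0 .
\]
The unique maximizer $I[u](y)$ is the inverse marginal utility truncated at $b$. We set $I[u](\infty)=b$.

\begin{assumption}[In force throughout]\label{ass}
$U_1$ is measurable, $U_1(t,\cdot)\in\U(\cu)$ and $U_2\in\U(\Vu)$. Moreover, $\E[Z(t)|F(t)|]<\infty$ for $t\in\T$, and
\[
\E\Bigl[\int_0^T\widetilde U_1(t,\lambda Z(t))\,dt+\widetilde U_2(\lambda Z(T))\Bigr]<\infty\qquad\text{for all }\lambda>0.
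\]
\end{assumption}

We write $I_1(t,\cdot)=I[U_1(t,\cdot)]$ and $I_2=I[U_2]$. With positive floors, non-negativity is a normalization: subtract from each utility function its value at the floor. The model of \citet{H25} then satisfies Assumption \ref{ass} whenever its value function and $\E[Z(T)F(T)]$ are finite. Indeed, $\widetilde u\le u\circ I[u]$, and his integrability conditions give $I_1(\cdot,\lambda Z)$ and $I_2(\lambda Z(T))$ a finite cost.

Between payment dates, It\^o's formula gives
\begin{equation}\label{eq:ito}
d(ZX)+Zc\,dt=Z(\theta-X\gamma)^\top dW .
\end{equation}
Non-negative local martingales are supermartingales. Hence every admissible strategy satisfies
\begin{gather}
\E\Bigl[\int_s^tZc\,du+Z(t)X(t-)\Bigm|\F(s)\Bigr]\le Z(s)X(s)\quad\text{if }s<t\text{ and }(s,t)\cap\T=\emptyset,\label{eq:budget}\\
\E\Bigl[\int_0^tZc\,du+Z(t)X(t)\Bigr]\le v_0+\sum_{s\in\T}\E[Z(s)\psi^\top F(s)].\label{eq:total}
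\end{gather}
Since $\psi^\top F_0\le v_0$ and $u(x)\le\widetilde u(y)+xy$, it follows that $\V(v_0)<\infty$.

\section{Methodology for deriving optimal strategies}\label{sec:method}

\citet{LN06} and \citet{H25} divide the capital between consumption and terminal wealth once, at time zero. Non-hedgeable news changes the best division, so we decompose the problem in time instead.

A \emph{grid} is a set $\Pi=\{0=t_0<\dots<t_n=T\}$ containing $\T$. Its mesh is $h=\max_k(t_k-t_{k-1})$. We say that $\FF$ has \emph{news dates} $\Pi$ if
\begin{equation}\label{eq:news}
\F(t)=\F(t_{k-1})\vee\F^W(t)\qquad\text{for }t\in[t_{k-1},t_k),\quad k=1,\dots,n .
\end{equation}
The information released at $t_k$ is arbitrary. We put $\F(t_k-)=\F(t_{k-1})\vee\F^W(t_k)$, let $\F(0-)$ be trivial, and set $X(0-)=v_0$.

\subsection{The subproblem at a news date}

At a news date the investor cannot hedge. Wealth must cover the worst outcome, and utility is averaged.

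\begin{lemma}[Averaging]\label{lem:avg}
On a probability space with measure $\eta$, let $g_s\in\U(b_s)$ be a measurable family with $\int\widetilde g(y)\,d\eta<\infty$ for all $y>0$. Let $D$ be integrable, and suppose $a=\esssup(b-D)^+<\infty$. Then $w(x)=\int g(x+D)\,d\eta$ belongs to $\U(a)$, and
\[
\widetilde w(y)\le\int\bigl(\widetilde g(y)+y(a+D)\bigr)d\eta .
\]
\end{lemma}

\subsection{The subproblem between news dates}

Between news dates the market is complete. The next lemma is the classical martingale method \citep[Chapter 3]{KS98}, in a form that can be iterated.

\begin{lemma}[Allocation under one budget]\label{lem:static}
Let $\eta$ be a non-zero finite measure, $\zeta>0$ a measurable function, and $g_s\in\U(a_s)$ a measurable family. Suppose that $b=\int\zeta a\,d\eta<\infty$ and $\int\widetilde g(y\zeta)\,d\eta<\infty$ for all $y>0$. Put $\xi_y=I[g](y\zeta)$ and $\chi(y)=\int\zeta\xi_y\,d\eta$.

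Then for each $x>b$ the equation $\chi(y)=x$ has a unique solution $\Lambda(x)\in(0,\infty)$. With $\Lambda(b)=\infty$, we have for $x\ge b$
\[
u(x):=\int g(\xi_{\Lambda(x)})\,d\eta=\max\Bigl\{\int g(\xi)\,d\eta:\ \xi\ge a,\ \int\zeta\xi\,d\eta\le x\Bigr\}.
\]
Moreover, $u\in\U(b)$ and $\widetilde u(y)\le\int\widetilde g(y\zeta)\,d\eta$.
\end{lemma}

\subsection{Solution to the main problem for finitely many news dates}

Assume \eqref{eq:news} and fix $\psi$. Let $D_0=-\psi^\top F_0$, and for $k\ge1$ let $D_k=\psi^\top F(t_k)$, where $F=0$ off $\T$. Put $\zeta_k(t)=Z(t)/Z(t_{k-1})$. Starting from $b_n=\Vu$ and $u_n=U_2$, we alternate two steps backwards in time.

\emph{News step} ($k=n,\dots,0$). Define
\begin{equation}\label{eq:N}
a_k=\esssup\bigl[(b_k-D_k)^+\bigm|\F(t_k-)\bigr],\qquad
w_k(x)=\E\bigl[u_k(x+D_k)\bigm|\F(t_k-)\bigr],\quad x\ge a_k .
\end{equation}
Here $a_k$ is the smallest $\F(t_k-)$-measurable majorant of $(b_k-D_k)^+$.

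\emph{Trading step} ($k=n,\dots,1$). With $J_k=I[w_k]$, define
\begin{equation}\label{eq:T1}
\chi_k(y)=\E\Bigl[\int_{t_{k-1}}^{t_k}\zeta_k(t)I_1(t,y\zeta_k(t))\,dt+\zeta_k(t_k)J_k(y\zeta_k(t_k))\Bigm|\F(t_{k-1})\Bigr]
\end{equation}
and $b_{k-1}=\chi_k(\infty)$. Let $\Lambda_k(x)$ solve $\chi_k(y)=x$ for $x>b_{k-1}$, and let $\Lambda_k(b_{k-1})=\infty$. Set
\begin{equation}\label{eq:T2}
u_{k-1}(x)=\E\Bigl[\int_{t_{k-1}}^{t_k}U_1\bigl(t,I_1(t,y\zeta_k(t))\bigr)dt+w_k\bigl(J_k(y\zeta_k(t_k))\bigr)\Bigm|\F(t_{k-1})\Bigr]_{y=\Lambda_k(x)} .
\end{equation}

We regard $u_k(b_k+\cdot)$ and $w_k(a_k+\cdot)$ as random elements of the Polish space $C[0,\infty)$, and compute conditional expectations with regular conditional distributions. A variable that is measurable for the conditioning $\sigma$-field may therefore be substituted for $x$ or $y$. The final outputs are deterministic, and we denote them by $a_0(\psi)$ and $w_0(\cdot\,;\psi)$.

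\begin{theorem}[Solution to \eqref{eq:P} for finitely many news dates]\label{thm:main}
Let $\FF$ have news dates $\Pi$. Then the recursion is well defined for every $\psi\in\R^m_+$, with $u_k\in\U(b_k)$ and $w_k\in\U(a_k)$ a.s., and the following hold.
\begin{enumerate}
\item[(i)] An admissible strategy exists if and only if $v_0\ge\vmin=\min_{\psi\in\R^m_+}a_0(\psi)$.
\item[(ii)] For such $v_0$,
\[
\V(v_0)=\max\{w_0(v_0;\psi):\ \psi\in\R^m_+,\ a_0(\psi)\le v_0\}.
\]
This is a concave maximization over a compact convex set. Its maximizers are the optimal positions.
\item[(iii)] Run the recursion for a maximizer $\psi^*$. Starting from $X^*(0)=v_0+D_0$, put $\lambda_k=\Lambda_k(X^*(t_{k-1}))$. The optimal consumption and wealth are given, for $t\in[t_{k-1},t_k)$, by
\begin{gather*}
c^*(t)=I_1(t,\lambda_k\zeta_k(t)),\qquad X^*(t_k-)=J_k(\lambda_k\zeta_k(t_k)),\qquad X^*(t_k)=X^*(t_k-)+D_k,\\
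X^*(t)=\frac1{Z(t)}\E\Bigl[\int_t^{t_k}Zc^*ds+Z(t_k)X^*(t_k-)\Bigm|\F(t)\Bigr].
\end{gather*}
\item[(iv)] The optimal liquid investment is $\theta^*=X^*\gamma+\phi/Z$. On $[t_{k-1},t_k)$, $\phi$ is the integrand that represents the martingale $ZX^*+\int_{t_{k-1}}^{\cdot}Zc^*ds$ with respect to $W$.
\end{enumerate}
\end{theorem}

As in the complete case, the solution requires only expectations, worst-case values, monotone scalar equations and one finite-dimensional maximization.

\subsection{Solution for a general information flow}

We pass to the limit with the following lemma. Its proof uses convex combinations in the manner of \citet{DS94}.

\begin{lemma}[Compactness]\label{lem:comp}
Let $\FF^1\supset\FF^2\supset\cdots$ satisfy the usual conditions, let $W$ be a Wiener process for each, and let $\bigcap_j\F^j(t)=\F(t)$ for all $t$. Let $(\psi^j,\theta^j,c^j)$ be $\FF^j$-admissible for capital $v_j$, where $v_j\to v$ and $\psi^j\to\psi$. Then there is an $\FF$-admissible strategy with capital $v$ and position $\psi$ whose expected utility is at least the limit superior of the expected utilities of these strategies.
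\end{lemma}

Taking $\FF^j=\FF$ shows, for any $\FF$, that $\vmin$ is attained and that \eqref{eq:P} has a solution for $v_0\ge\vmin$. By strict concavity, $c^*$ and $X^*(T)$ are unique.

Now let $(\cH(t))$ be any filtration independent of $W$, and suppose that
\begin{equation}\label{eq:prod}
\FF\text{ is the right-continuous version of }(\F^W(t)\vee\cH(t))_{t\in[0,T]} .
\end{equation}
The coefficients and payments may depend on both sources of information. This includes factor models driven by correlated Wiener processes, and regime switching. For a grid $\Pi$ and $t\in[t_{k-1},t_k)$, define
\[
\F^+_\Pi(t)=\F^W(t)\vee\cH(t_k),\qquad \F^-_\Pi(t)=\F^W(t)\vee\cH(t_{k-1}),
\]
and let both equal $\F(T)$ at $T$. In the first filtration the news of a period arrives at its start, and in the second at its end. Both have news dates $\Pi$. They satisfy the usual conditions, because on each period they are Brownian filtrations enlarged by an independent $\sigma$-field.

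Theorem \ref{thm:main} therefore solves \eqref{eq:P} for $\FF^+_\Pi$. It also does so for $\FF^-_\Pi$ when the data are adapted to that filtration. We denote the values by $\V^+_\Pi$ and $\V^-_\Pi$.

\begin{theorem}[Solution to \eqref{eq:P} as a limit]\label{thm:limit}
Assume \eqref{eq:prod}, let $v_0\ge\vmin$, and let $\Pi_1\subset\Pi_2\subset\cdots$ be grids with mesh tending to zero. Let $\vmin_j$, $(\psi^j,\theta^j,c^j)$ and $X^j$ be given by Theorem \ref{thm:main} for $\FF^+_{\Pi_j}$. Then:
\begin{enumerate}
\item[(i)] $\vmin_j\uparrow\vmin$ and $\V^+_{\Pi_j}(v_0)\downarrow\V(v_0)$;
\item[(ii)] $c^j\to c^*$ in $dt\otimes\Prob$-measure and $X^j(T)\to X^*(T)$ in probability;
\item[(iii)] $(\psi^j)$ is bounded. If $\psi^j\to\psi^*$ along a subsequence, then \eqref{eq:P} has a solution $(\psi^*,\theta^*,c^*)$, and along that subsequence
\[
\sup_{t\le T}|X^j(t)-X^*(t)|+\int_0^T|\theta^j-\theta^*|^2dt\to0\quad\text{in probability.}
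\]
\end{enumerate}
\end{theorem}

The strategies in this theorem look ahead by one period. The next section gives, in two settings, strategies that do not, together with their errors.

\section{Explicit formulas and error bounds}\label{sec:explicit}

\subsection{Hedgeable fixed-term asset in a complete market}

\begin{corollary}[One period]\label{cor}
Let $\FF=\FF^W$, $d=m=1$, $\T=\{T\}$ and $\Vu>0$, and let the coefficients be constant with $r>0$. Then
\begin{equation}\label{eq:vmin}
\vmin=\cu\,\frac{1-e^{-rT}}r+\min_{\psi\ge0}\bigl\{\psi F_0+\E[Z(T)(\Vu-\psi F(T))^+]\bigr\},
\end{equation}
and for $v_0\ge\vmin$,
\[
c^*(t)=I_1(t,\lambda_1Z(t)),\qquad X^*(T)=\max\{\psi^*F(T),I_2(\lambda_1Z(T))\}.
\]
The minimum in \eqref{eq:vmin} is smaller than $e^{-rT}\Vu$ if and only if $F_0<\E[Z(T)F(T)]$. If $dF=F(\mu_Fdt+\sigma_FdW)$ with $F(0)=F_0$, $\sigma_F>0$ and $\delta=\mu_F-r-\sigma_F\gamma>0$, this minimum equals
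\[
e^{-rT}\,\Vu\;\Phi\bigl(\Phi^{-1}(e^{-\delta T})+\sigma_F\sqrt T\bigr),
\]
where $\Phi$ is the standard normal distribution function.
\end{corollary}

\textbf{Remark.} The optimizers have the form found by \citet{H25}. His Lemma 3.5, however, puts the cost of the terminal floor at $e^{-rT}\Vu$ in all cases. The change of measure in its proof omits the normalizing factor $e^{rT}\E[Z(T)F(T)]/F_0$. For his base parameters, the cost is $71.46$ rather than $73.11$. When $F_0<\E[Z(T)F(T)]$, his Proposition 3.9 therefore omits a range of feasible capitals. At its threshold it prescribes $c=\cu$ and $X(T)=\Vu$, which is then not optimal.

\subsection{Non-hedgeable fixed-term assets}

\begin{assumption}\label{ass:levy}
Condition \eqref{eq:prod} holds, where $\cH$ is generated by an $m$-dimensional L\'evy process $L$ with $\E[e^{L_i(1)}]=1$ for all $i$. In addition:
\begin{enumerate}
\item[(a)] $r$ and $\gamma$ are $\FF^W$-progressive, $\T=\{T\}$, and $F_i(T)=G_ie^{L_i(T)}$ with $\F^W(T)$-measurable $G_i\ge0$;
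\item[(b)] $\Prob(\max_iL_i(t)<-K)>0$ for all $t,K>0$;
\item[(c)] $x\mapsto(x-\Vu)^RU_2'(x)$ is non-decreasing for some $R>0$, and
\[
\kappa:=\max_i\frac{\log\E[e^{(1-R)L_i(1)}]}{R-1}<\infty ,
\]
where the quotient means $-\E[L_i(1)]$ if $R=1$.
\end{enumerate}
\end{assumption}

The monotonicity in (c) holds if the relative risk aversion of $U_2$ is at most $R$. Jensen's inequality gives $\kappa\ge0$. Strategies for $\FF^-_\Pi$ are admissible in \eqref{eq:P}, so the next theorem bounds the loss from an implementable strategy.

\begin{theorem}[First-order error bound]\label{thm:levy}
Under Assumption \ref{ass:levy}, the minimal capital for $\FF$ and for every $\FF^-_\Pi$ is $\vmin=\E[\cu\int_0^TZ\,dt+\Vu Z(T)]$. For every grid $\Pi$ of mesh $h$ and every $v_0\ge\vmin$,
\begin{equation}\label{eq:bound}
\V^-_\Pi(v_0)\ \le\ \V(v_0)\ \le\ \V^-_\Pi\bigl(\vmin+e^{\kappa h}(v_0-\vmin)\bigr)\ \le\ e^{\kappa h}\,\V^-_\Pi(v_0).
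\end{equation}
\end{theorem}

For example, take a Black--Scholes market, power utility of wealth with exponent $p_2$, and
\[
dF=F\bigl(\mu_Fdt+\sigma_F\rho\,dW+\sigma_F\sqrt{1-\rho^2}\,dB\bigr),\qquad \sigma_F>0,\quad|\rho|<1,
\]
where $B$ is an independent Wiener process. Then $\kappa=\frac12(1-p_2)\sigma_F^2(1-\rho^2)$. With $p_2=-1$, $\sigma_F=25\%$, $\rho=0.8$ and monthly dates, an extra $0.19\%$ of $v_0-\vmin$ makes up for the loss, whatever the horizon.

\begin{proposition}[Sharpness]\label{prop:sharp}\leavevmode
\begin{enumerate}
\item[(i)] There are fixed data satisfying Assumption \ref{ass:levy} for which $\V(v_0)-\V^-_\Pi(v_0)\ge1/(1024\,n)$ for every $n$ and every grid with $n$ periods.
\item[(ii)] Let $R,\nu>0$ and $L(t)=\nu B(t)-\nu^2t/2$, so that $\kappa=R\nu^2/2$. For every $\kappa'\in[0,\kappa)$ there are data satisfying Assumption \ref{ass:levy} with this $R$ and $L$, and a grid, for which the middle inequality in \eqref{eq:bound} fails with $\kappa'$ in place of $\kappa$.
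\end{enumerate}
\end{proposition}

\subsection{Hedgeable fixed-term assets in an incomplete liquid market}

Let \eqref{eq:prod} hold with $\cH$ generated by a Wiener process $B$ of any finite dimension. Suppose that
\begin{equation}\label{eq:factor}
\gamma=\Gamma(\Xi),\qquad d\Xi=\beta(\Xi)\,dt+\alpha_1dW+\alpha_2dB,
\end{equation}
where $\Gamma$ and $\beta$ are Lipschitz, and $\alpha_1$, $\alpha_2$ and $\Xi(0)$ are constant. This includes the model of \citet{KO96}. Put $\overline W=W+\int_0^\cdot\gamma\,dt$. We call the payments \emph{hedgeable} if $r$ is progressive, and the payments are adapted, for the filtration of $\overline W$. If $r$ and $\sigma$ are constant, this covers deposits and all payments determined by the liquid prices.

The optimal strategy for $\FF^+_\Pi$ is a functional of $(\overline W,B)$. Its \emph{delayed version} is the same functional evaluated at $(\overline W,\widehat B)$, where
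\[
\widehat B(t)=B'(t\wedge h)+B((t-h)^+)
\]
and $B'$ is an independent copy of $B$, simulated at time zero. The delayed version does not look ahead.

\begin{theorem}[Error bound in factor models]\label{thm:factor}
Assume \eqref{eq:factor}, let the payments be hedgeable, and let $v_0\ge\vmin$. Suppose that either $U_1$ and $U_2$ are bounded, or $\Gamma$ is bounded and $U_1(t,x),U_2(x)\le K(1+x^p)$ for some $K$ and $p\in(0,1)$. Then there is a constant $C$, independent of the grid, such that
\[
0\le\V^+_\Pi(v_0)-\V(v_0)\le C\sqrt h .
\]
The delayed version satisfies all constraints a.s., and its expected utility is at least $\V(v_0)-C\sqrt h$.
\end{theorem}

\section{Conclusion}\label{sec:concl}

Asset-liability management with fixed-term securities remains tractable for general utility functions under non-hedgeable risk. The solution is exact for finitely many news dates, and is a limit of exact solutions under \eqref{eq:prod}. Some questions remain. We prove no rate in the full generality of Theorem \ref{thm:limit}, and we do not know whether the order $\sqrt h$ in Theorem \ref{thm:factor} is optimal. It would also be useful to extend Theorem \ref{thm:levy} to intermediate payments.

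\appendix
\section{Proofs for Section \ref{sec:method}}

\begin{proof}[Proof of Lemma \ref{lem:avg}]
For $x\ge a$ we have $x+D\ge b$ a.e., and $0\le g(x+D)\le\widetilde g(y)+y(x+D)$. Integration shows that $w$ is finite and gives the bound on $\widetilde w$. It also gives $\limsup_{x\to\infty}w(x)/x\le y$ for every $y>0$. Strict monotonicity and strict concavity pass to the integral, and continuity follows by dominated convergence.

For $x>a$ we have $x+D>b$ a.e. By monotone convergence of difference quotients, both one-sided derivatives of $w$ at $x$ equal $\int g'(x+D)\,d\eta$. So $w$ is $C^1$ on $(a,\infty)$, and $w'(\infty)=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:static}]
Pointwise, $y\mapsto\xi_y$ is continuous and decreases from $\infty$ to $a$, strictly while it exceeds $a$. By the definition of $\widetilde g$,
\[
g(\xi_y)=\widetilde g(y\zeta)+y\zeta(\xi_y-a),\qquad \tfrac12y\zeta(\xi_y-a)\le\widetilde g(y\zeta/2)-\widetilde g(y\zeta).
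\]
Thus $\zeta\xi_y$ and $g(\xi_y)$ are integrable. By dominated and monotone convergence, $\chi$ is continuous and decreases from $\infty$ to $b$, strictly while it exceeds $b$. So $\Lambda$ is well defined, continuous and strictly decreasing on $(b,\infty)$, and tends to zero at infinity.

Let $x>b$ and $y=\Lambda(x)$. For $\xi\ge a$, integrating $g(\xi)\le g(\xi_y)+y\zeta(\xi-\xi_y)$ gives
\[
\int g(\xi)\,d\eta\le u(x)+\Lambda(x)\Bigl(\int\zeta\xi\,d\eta-x\Bigr).
\]
This proves optimality for $x>b$. For $x=b$, only $\xi=a$ is feasible.

Taking $\xi=\xi_{\Lambda(x')}$ gives $u(x')\le u(x)+\Lambda(x)(x'-x)$. Hence $u'=\Lambda$ on $(b,\infty)$. As $x\downarrow b$, $\xi_{\Lambda(x)}$ decreases to a function of cost $b$, which must be $a$. So $u$ is continuous at $b$, and $u\in\U(b)$. Finally, for any $y>0$ and $\xi=\xi_{\Lambda(x)}$,
\[
u(x)-y(x-b)=\int\bigl(g(\xi)-y\zeta(\xi-a)\bigr)d\eta\le\int\widetilde g(y\zeta)\,d\eta.\qedhere
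\]
\end{proof}

We prove Lemma \ref{lem:comp} next, since Theorem \ref{thm:main} uses it. We need two published results.
\begin{itemize}
\item Every $L^1$-bounded sequence has convex combinations of its tails that converge a.e.\ to an integrable limit \citep{Ko67}.
\item Let $S$ be a semimartingale with an equivalent local martingale measure. The set of non-negative random variables dominated by the terminal value of some non-negative process $1+\int\phi^\top dS$ is closed in probability \citep[Proposition 3.1]{KS99}. A non-trivial initial $\sigma$-field is covered by prepending a period in which $S$ is constant.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:comp}]
First note that a limit in measure $\phi$ of $\FF^j$-progressive processes $\phi^j$ has an $\FF$-progressive version. Indeed, coordinatewise, $\int_0^t\arctan\phi\,ds$ is $\F^j(t)$-measurable for all $j$. It is therefore $\FF$-adapted, and its left derivative recovers $\phi$.

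\emph{Step 1: a limit.} Let $0=s_0<\dots<s_l=T$ list $\{0\}\cup\T$, and let $D_0,\dots,D_l$ be the cash flows of $\psi$ at these dates. Pass to a subsequence along which the expected utilities converge to their limit superior. By \eqref{eq:total}, $Zc^j$ and $Z(s_i)X^j(s_i-)$ are bounded in $L^1$. Convex combinations of the strategies with index at least $j$ are $\FF^j$-admissible, and the objective is concave. By Koml\'os' theorem we may therefore assume that $c^j\to c$ and $X^j(s_i-)\to\xi_i$ a.e. Here $c\ge\cu$ is $\FF$-progressive, $\xi_0=v$, $\xi_i\ge0$, $\xi_i+D_i\ge0$ and $\xi_l+D_l\ge\Vu$.

For every $\lambda>0$,
\[
0\le U_2(X^j(T))\le\widetilde U_2(\lambda Z(T))+\lambda Z(T)X^j(T),
\]
and the last term has mean $O(\lambda)$ uniformly in $j$. So these variables are uniformly integrable, and likewise for $U_1$. The expected utilities thus converge to that of the pair $(c,\xi_l+D_l)$. It remains to finance this pair in $\FF$.

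\emph{Step 2: one period.} Fix $i\ge1$. Put $x^j=Z(s_{i-1})X^j(s_{i-1})$, which converges to $x=Z(s_{i-1})(\xi_{i-1}+D_{i-1})$. On $[s_{i-1},s_i]$, using the left limit at $s_i$, define
\[
N^j=\frac{ZX^j+\int_{s_{i-1}}^\cdot Zc^jdt+1/j}{x^j+1/j}.
\]
By \eqref{eq:ito}, $N^j=1+\int_{s_{i-1}}^\cdot(\phi^j)^\top dW\ge0$ for an $\FF^j$-progressive $\phi^j$. Let $H=\liminf_jN^j(s_i)$, which is $\F(s_i)$-measurable. Fatou's lemma gives $\E H\le1$ and
\begin{equation}\label{eq:H}
\int_{s_{i-1}}^{s_i}Zc\,dt+Z(s_i)\xi_i\le xH .
\end{equation}

Fix $K>1$ and stop $N^j$ when it reaches $K$. The stopped process ends at a value of at least $N^j(s_i)\wedge K$, and its integrand has $L^2(dt\otimes\Prob)$-norm at most $K$. Convex combinations of the tails of these integrands converge in $L^2$ to an $\FF$-progressive $\phi$. The It\^o isometry in $\FF^1$ gives $1+\int_{s_{i-1}}^{s_i}\phi^\top dW\ge H\wedge K$. The corresponding $\FF$-martingale is therefore non-negative.

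Now let $K\to\infty$ and apply the closedness result to the increments of $W$ on $[s_{i-1},s_i]$. We obtain a process $N=1+\int_{s_{i-1}}^\cdot\bar\phi^\top dW\ge0$, with $\bar\phi$ progressive for $\FF$, such that $N(s_i)\ge H$.

\emph{Step 3: pasting.} Start from $X(0)=v+D_0$, and suppose that $X(s_{i-1})\ge\xi_{i-1}+D_{i-1}$. Define $X$ on $[s_{i-1},s_i)$ by
\[
ZX+\int_{s_{i-1}}^\cdot Zc\,dt=Z(s_{i-1})X(s_{i-1})\,N,
\]
and read off $\theta$ from \eqref{eq:ito}. By \eqref{eq:H}, $X(s_i-)\ge\xi_i\ge0$. Since $N$ is a supermartingale, $X\ge0$ throughout the period. Induction gives an admissible strategy with consumption $c$ and $X(T)\ge\xi_l+D_l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: the recursion is well defined.} We show by backward induction that $b_k$ is bounded, $u_k\in\U(b_k)$, and $\E[\widetilde u_k(\lambda Z(t_k))]<\infty$ for all $\lambda>0$. For $k=n$ this is Assumption \ref{ass}.

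Suppose it holds for $k$. The variable $Z(t_k)>0$ is $\F(t_k-)$-measurable and $\widetilde u_k$ is non-increasing. Using rational $\lambda$, we see that a.s.\ $\E[\widetilde u_k(y)\mid\F(t_k-)]<\infty$ for all $y>0$. Similarly, $\E[|D_k|\mid\F(t_k-)]<\infty$ a.s. So Lemma \ref{lem:avg} applies to almost every conditional law. It gives $w_k\in\U(a_k)$, where $a_k$ is bounded, and
\[
\E[\widetilde w_k(\lambda Z(t_k))]\le\E[\widetilde u_k(\lambda Z(t_k))]+\lambda\E[Z(t_k)(a_k+D_k)]<\infty .
\]

If $k\ge1$, apply Lemma \ref{lem:static} as follows. Let $\eta$ be the product of the conditional law given $\F(t_{k-1})$ with the measure $dt+\delta_{t_k}$ on $[t_{k-1},t_k]$. Take $\zeta=\zeta_k$, with $g=U_1(t,\cdot)$ for $t<t_k$ and $g=w_k$ at $t_k$. The integrability hypothesis holds a.s., again by using rational $\lambda$. The variable $b_{k-1}$ is bounded because $\E[\zeta_k(t)\mid\F(t_{k-1})]\le e^{\|r\|_\infty T}$. The lemma gives $u_{k-1}\in\U(b_{k-1})$ and
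\[
\E[\widetilde u_{k-1}(\lambda Z(t_{k-1}))]\le\E\Bigl[\int_{t_{k-1}}^{t_k}\widetilde U_1(t,\lambda Z(t))\,dt+\widetilde w_k(\lambda Z(t_k))\Bigr]<\infty .
\]

\emph{Step 2: an upper bound.} Take any admissible strategy with position $\psi$. Then $X(t_n)\ge b_n$. If $X(t_k)\ge b_k$, then $X(t_k-)$ is an $\F(t_k-)$-measurable majorant of $(b_k-D_k)^+$, so $X(t_k-)\ge a_k$. For $k\ge1$, \eqref{eq:budget} and $c\ge\cu$ then give $X(t_{k-1})\ge b_{k-1}$. By induction all these bounds hold, and in particular $v_0\ge a_0(\psi)$.

By \eqref{eq:N}, and by Lemma \ref{lem:static} together with \eqref{eq:budget},
\begin{align}
\E[u_k(X(t_k))\mid\F(t_k-)]&=w_k(X(t_k-)),\notag\\
\E\Bigl[\int_{t_{k-1}}^{t_k}U_1(t,c)\,dt+w_k(X(t_k-))\Bigm|\F(t_{k-1})\Bigr]&\le u_{k-1}(X(t_{k-1})).\label{eq:ver}
\end{align}
Chaining these relations bounds the expected utility by $w_0(v_0;\psi)$.

\emph{Step 3: attainment.} Let $a_0(\psi)\le v_0$, and use the formulas in (iii) for this $\psi$. Then $X^*(0)\ge b_0$. Suppose that $X^*(t_{k-1})\ge b_{k-1}$ and that $Z(t_{k-1})X^*(t_{k-1})$ is integrable. The variable
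\[
\int_{t_{k-1}}^{t_k}Zc^*dt+Z(t_k)J_k(\lambda_k\zeta_k(t_k))
\]
is $\F(t_k-)$-measurable. Its mean given $\F(t_{k-1})$ is $Z(t_{k-1})\chi_k(\lambda_k)=Z(t_{k-1})X^*(t_{k-1})$. By \eqref{eq:news}, the Brownian martingale representation theorem with an independent initial $\sigma$-field applies and yields $\phi$. By \eqref{eq:ito}, the process $\theta^*$ in (iv) generates the wealth $X^*\ge0$ in (iii). Also $X^*(t_k)\ge a_k+D_k\ge b_k$, and $Z(t_k)X^*(t_k)$ is integrable. By induction the strategy is admissible. It gives equality in \eqref{eq:ver} by \eqref{eq:T2}.

\emph{Step 4: the position.} We have shown that $\psi$ is feasible if and only if $a_0(\psi)\le v_0$, and that its value is then $w_0(v_0;\psi)$. Convexity of the set of admissible strategies gives the convexity and concavity in (ii). Feasible positions satisfy $\psi^\top F_0\le v_0$. Lemma \ref{lem:comp} with $\FF^j=\FF$ shows that they form a closed set, and that the extrema in (i) and (ii) are attained.
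\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Write $\FF^j=\FF^+_{\Pi_j}$, $\V_j=\V^+_{\Pi_j}(v_0)$ and $\V=\V(v_0)$.

(i) The filtrations $\FF^j$ decrease and contain $\FF$. For $s>t$ and large $j$ we have $\F^j(t)\subset\F^W(s)\vee\cH(s)$, so their intersection is $\FF$. Hence $\vmin_j$ increases and is at most $\vmin$, while $\V_j$ decreases and is at least $\V$. The positions involved are bounded. Lemma \ref{lem:comp}, applied along subsequences, gives the reverse inequalities for the limits.

(ii) The average of the $j$-th strategy and a solution of \eqref{eq:P} is $\FF^j$-admissible. So its expected utility exceeds $(\V_j+\V)/2$ by at most $(\V_j-\V)/2$, which tends to zero. For strictly concave $u$, the gap $u(\frac{x+z}2)-\frac12(u(x)+u(z))$ vanishes at $x=z$ and increases strictly as $x$ moves away from $z$. This implies (ii).

(iii) We work along the subsequence. Lemma \ref{lem:comp} gives a solution with position $\psi^*$. Put $V_j=X^j(T)\wedge X^*(T)$.

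\emph{Claim.} Suppose that some $\FF^j$-admissible strategies, with capitals tending to $v_0$, have consumption at least $c^j\wedge c^*$ and terminal wealth at least $V_j+\Delta_j$, where $\Delta_j\ge0$. Then $\Delta_j\to0$ in probability.

By Lemma \ref{lem:comp}, the expected utilities of these strategies have limit superior at most $\V$. By (ii) and dominated convergence, the expected utility of $(c^j\wedge c^*,V_j)$ tends to $\V$. By concavity,
\[
\E[U_2(X^*(T)+\Delta_j)-U_2(X^*(T))]\le\E[U_2(V_j+\Delta_j)-U_2(V_j)]\to0,
\]
which proves the claim.

Let $\varrho=e^{-\|r\|_\infty T}$. Apply the claim to $(\psi^j,\theta^j,c^j\wedge c^*)$, with $\Delta_j=\varrho\int_0^T(c^j-c^*)^+dt$. In addition, $\E\int_0^TZ(c^*-c^j)^+dt\to0$ by dominated convergence. Thus $\int_0^T|c^j-c^*|\,dt\to0$ in probability.

Next we use a switching argument of the kind in \citet{DS94}. Fix $\varepsilon>0$, and let $\tau$ be the first time at which $X^j-X^*\ge\varepsilon$. Take the capital $v_0+\sum_iF_{0,i}|\psi^j_i-\psi^*_i|$ and the position $\psi^j\vee\psi^*$. Follow $(\theta^j,c^j)$ up to $\tau$ and $(\theta^*,c^*)$ afterwards. The resulting wealth is at least $X^j$ up to $\tau$, and at least $X^*+\varrho\varepsilon$ from $\tau$ on. The claim gives $\Prob(\tau\le T)\to0$. Exchanging the two strategies, we get $\sup_t|X^j-X^*|\to0$ in probability.

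By \eqref{eq:ito}, these limits and $\psi^j\to\psi^*$ show that the continuous $\FF^1$-local martingales
\[
\int_0^\cdot Z\bigl(\theta^j-\theta^*-(X^j-X^*)\gamma\bigr)^\top dW
\]
tend to zero uniformly in probability. So do their quadratic variations. Since $\inf_tZ(t)>0$ and $\int_0^T|\gamma|^2dt<\infty$, the convergence of $\theta^j$ follows.
\end{proof}

\section{Proofs for Section \ref{sec:explicit}}

\begin{proof}[Proof of Corollary \ref{cor}]
Apply Theorem \ref{thm:main} with $n=1$. Then $a_1=(\Vu-\psi F(T))^+$, $w_1(x)=U_2(x+\psi F(T))$ and $J_1(y)=(I_2(y)-\psi F(T))^+$. This gives \eqref{eq:vmin} and the optimizers.

The function minimized in \eqref{eq:vmin} is convex and equals $e^{-rT}\Vu$ at zero. Its right derivative is $F_0-\E[Z(T)F(T)1_A]$, where $A=\{\psi F(T)<\Vu\}$. Evaluating this at $\psi=0$ gives the criterion.

In the lognormal case, $A=\{W(T)+\gamma T<z\sqrt T\}$, where $z$ ranges over $\R$ as $\psi$ ranges over $(0,\infty)$. Moreover,
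\[
\E[Z(T)1_A]=e^{-rT}\Phi(z),\qquad\E[Z(T)F(T)1_A]=F_0e^{\delta T}\Phi(z-\sigma_F\sqrt T).
\]
The derivative vanishes at $z=\Phi^{-1}(e^{-\delta T})+\sigma_F\sqrt T$, and the function equals $e^{-rT}\Vu\,\Phi(z)$ there.
\end{proof}

The proofs of the two error bounds use two standard facts. First, in the filtrations considered, a progressive process agrees a.e.\ with a Borel functional of the paths observed so far. Second, on a product $\Omega\times\Omega'$ with $W$ defined on $\Omega$, an It\^o integral can be computed with $\omega'$ frozen, for almost every $\omega'$.

The time shift below is a probabilistic counterpart of the familiar fact that the two orderings of a Lie--Trotter product differ only in their first and last factors.

\begin{proof}[Proof of Theorem \ref{thm:levy}]
\emph{Step 1: every admissible strategy has $X(T-)\ge\Vu$.} The process $W$ remains a Wiener process when $\cH(T)$ is added to the filtration at time zero, so \eqref{eq:budget} holds in the enlarged filtration. Since $X(T-)\ge\Vu-\psi^\top F(T)$, for $t<T$ we get
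\[
Z(t)X(t)\ge\Vu\,\E[Z(T)\mid\F^W(t)]-\sum_i\psi_ie^{L_i(T)}\E[Z(T)G_i\mid\F^W(t)].
\]
On $A=\{\max_i(L_i(T)-L_i(t))<-K\}$, the inequality remains true with $L_i(t)-K$ in place of $L_i(T)$. The new inequality is an event in $\F(t)$. The event $A$ is independent of $\F(t)$, and has positive probability by (b). So the new inequality holds a.s. Letting $K\to\infty$ and then $t\uparrow T$ proves the assertion.

By \eqref{eq:budget}, it follows that
\begin{equation}\label{eq:free}
v_0-\psi^\top F_0\ge\E\Bigl[\cu\int_0^TZ\,dt+\Vu Z(T)\Bigr].
\end{equation}
Conversely, this capital replicates both floors with $\psi=0$ and an $\FF^W$-progressive strategy. This proves the formula for $\vmin$.

\emph{Step 2: a risk premium.} Let $Q_i=e^{\kappa h+L_i(h)}$. We show that
\begin{equation}\label{eq:pratt}
\E\,U_2\Bigl(x+\sum_if_iQ_i\Bigr)\ge U_2\Bigl(x+\sum_if_i\Bigr)\qquad\text{for }x\ge\Vu,\ f_i\ge0 .
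\end{equation}
This is a comparison of risk aversions as in \citet{P64}. We may assume that $f=\sum_if_i>0$. By concavity, with weights $f_i/f$, it suffices to show $\E\,U_2(x+fQ_i)\ge U_2(x+f)$ for each $i$. By (c), the function
\[
z^RU_2'(x+fz)=\Bigl(\frac z{x-\Vu+fz}\Bigr)^R(x+fz-\Vu)^RU_2'(x+fz)
\]
is non-decreasing in $z>0$. Hence, for $Q_i$ on either side of $1$,
\[
U_2(x+fQ_i)-U_2(x+f)\ge fU_2'(x+f)\int_1^{Q_i}z^{-R}dz .
\]
For $R\ne1$ we have $\E[e^{(1-R)L_i(h)}]=\E[e^{(1-R)L_i(1)}]^h$, and for $R=1$ we have $\E L_i(h)=h\,\E L_i(1)$. So the last integral has mean zero if $\kappa$ is replaced by the $i$-th quotient in (c). It increases with $\kappa$, which proves \eqref{eq:pratt}.

\emph{Step 3: a shift of the non-hedgeable noise.} Let $(\psi,\theta,c)$ solve \eqref{eq:P}, and put $x_0=v_0-\psi^\top F_0$. Take a copy $L'$ of $L$ on a second space $\Omega'$. On the product space, set
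\[
\widehat L(t)=L'(t\wedge h)+L((t-h)^+),\qquad t\in[0,T].
\]
Then $(W,\widehat L)$ has the law of $(W,L)$. Write $(\theta,c)$ as a functional of $(W,L)$, and evaluate it at $(W,\widehat L)$ to obtain $(\widehat\theta,\widehat c)$. Let $\widehat X$ solve \eqref{eq:X} on $[0,T)$ with these controls, starting from $x_0$. The data $r,\gamma,G$ depend only on $W$. Equality in law and Step 1 therefore give $\widehat c\ge\cu$, $\widehat X\ge0$, $\widehat X(T-)\ge\Vu$ and
\begin{equation}\label{eq:law}
\V(v_0)=\E\Bigl[\int_0^TU_1(t,\widehat c)\,dt+U_2\Bigl(\widehat X(T-)+\sum_if_i\Bigr)\Bigr],\qquad f_i=\psi_iG_ie^{\widehat L_i(T)} .
\end{equation}

Freeze $\omega'$. Since $(t-h)^+\le t_{k-1}$ for $t\in[t_{k-1},t_k)$, the pair $(\widehat\theta,\widehat c)$ is $\FF^-_\Pi$-progressive. Combine it with the position
\[
\psi_i'=\psi_i\,e^{\kappa h+L_i'(h)},
\]
which is deterministic for fixed $\omega'$. For almost every $\omega'$, this strategy is $\FF^-_\Pi$-admissible for the capital $v'=x_0+F_0^\top\psi'$. Its terminal wealth is
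\[
\widehat X(T-)+\sum_i\psi_i'G_ie^{L_i(T)}=\widehat X(T-)+\sum_if_i\,e^{\kappa h+L_i(T)-L_i(T-h)} .
\]
The increment $L(T)-L(T-h)$ is independent of $(W,\widehat L)$ and has the law of $L(h)$. Average over $\omega'$, apply \eqref{eq:pratt} conditionally on $(W,\widehat L)$, and use \eqref{eq:law}. This gives $\V(v_0)\le\E[\V^-_\Pi(v')]$.

By Jensen's inequality, $\E[\V^-_\Pi(v')]\le\V^-_\Pi(\E v')$. By \eqref{eq:free},
\[
\E v'=v_0+(e^{\kappa h}-1)\psi^\top F_0\le\vmin+e^{\kappa h}(v_0-\vmin).
\]
This proves the middle inequality in \eqref{eq:bound}. The first holds because $\FF^-_\Pi\subset\FF$. The last holds because $\V^-_\Pi$ is concave and $\V^-_\Pi(\vmin)\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
In both parts, $d=m=1$, $r=\gamma=0$ and $G=1$. We write $M=e^L$.

(i) Take $T=1$, $\cu=\Vu=1$, $v_0=20$ and $F_0=1-p$ with $p=1/40$. Let $M(t)=e^{t/2}2^{-N(t)}$, where $N$ is a Poisson process of rate one. Then $M$ is a martingale, $|M-1|\le1$ and $\E M(t)^2=e^{t/4}$. Let $U_1=U_2=U$, where
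\[
U(1)=0,\qquad U'(x)=15-x\ \text{ on }[1,12],\qquad U'(x)=36/x\ \text{ for }x\ge12 .
\]
Assumption \ref{ass:levy} holds with $R=4$.

We solve the problems for $\FF$ and $\FF^-_\Pi$ together. For $\FF$, let $\tau(s)=s$. For $\FF^-_\Pi$, let $\tau(s)$ be the first grid point not before $s$. Define
\[
A(t)=\int_{\{s:\tau(s)\le t\}}\frac{dM(s)}{2-\tau(s)},\qquad \Sigma=\int_0^1\frac{e^{s/4}\,ds}{4(2-\tau(s))}\in\Bigl[\frac18,\frac13\Bigr].
\]
Then $A$ is a finite-variation martingale in the investor's filtration, and integration by parts gives $|A|\le3/2$. By Fubini's theorem and the isometry,
\[
\int_0^1A\,dt+A(1)=M(1)-1,\qquad\E[A(1)M(1)]=\E\Bigl[\int_0^1A^2dt+A(1)^2\Bigr]=\Sigma .
\]
Consider the strategy
\[
\psi=\frac{10p}{2\Sigma+p^2}\le1,\qquad\theta=0,\qquad c=10+\tfrac12\psi p+\psi A .
\]
It has $c\in[8,12]$, $X\ge7$ and $X(1)=c(1)$, so it is admissible. The process $Y=U'(c)=15-c$ is a bounded positive martingale, and
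\[
\E[Y(1)M(1)]=Y(0)-\psi\Sigma=Y(0)F_0 .
\]
For any admissible $(\psi',\theta',c')$, the product $Y\cdot(20-\psi'F_0+\int\theta'dW)$ is a non-negative local martingale. It follows that $\E[\int_0^1Yc'dt+Y(1)X'(1)]\le20\,Y(0)$, with equality for our strategy. By concavity of $U$, our strategy is optimal.

Since $U(x)=98-\frac12(15-x)^2$ on $[1,12]$, the value is
\[
196-Y(0)^2-\tfrac12\psi^2\Sigma=171+\frac1{64(2\Sigma+p^2)} .
\]
Passing from $\FF$ to $\FF^-_\Pi$ increases $\Sigma$ by at least
\[
\frac1{16}\int_0^1(\tau(s)-s)\,ds=\frac1{32}\sum_k(t_k-t_{k-1})^2\ge\frac1{32n}.
\]
As $2\Sigma+p^2<1$ in both cases, the value falls by at least $1/(1024\,n)$.

(ii) Choose $\varepsilon\in(0,1/2)$ with $(1+\varepsilon)\kappa'<(1-2\varepsilon)\kappa$. Take $\cu=\Vu=0$, $T=h$, $\Pi=\{0,h\}$, $F_0=e^{-2\kappa h}$ and $v_0=1+\varepsilon$. Then $\vmin=0$. Let $U_1(c)=c^p/p$ with $p\in(0,1)$. Let $U_2(0)=0$, and
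\[
U_2'(x)=x^{-R}\ \text{ for }x\ge\tfrac12,\qquad U_2'(x)=2^R(2x)^{-\min(R,1/2)}\ \text{ for }x<\tfrac12 .
\]
Assumption \ref{ass:levy} holds.

For $\FF^-_\Pi$, put $Y=M(h)^{-R}/\E[M(h)^{-R}]$. This variable has mean one, is independent of $X(h-)$, and satisfies $\E[YM(h)]=F_0$. Hence $\E[\int_0^hc\,dt+YX(h)]\le v$ for every admissible strategy with capital $v$. Therefore
\[
\V^-_\Pi(v)\le v+h(1/p-1)+\E\,\widetilde U_2(Y).
\]
The function $\widetilde U_2$ is smooth near $1$, with $\widetilde U_2(1)=U_2(1)-1$ and $\widetilde U_2''(1)=1/R$. It is non-increasing and grows at most polynomially in $1/y$. The variable $Y$ is lognormal with variance $R^2\nu^2h+o(h)$. Taylor's formula gives $\E\,\widetilde U_2(Y)=U_2(1)-1+\kappa h+o(h)$, and so
\begin{equation}\label{eq:up}
\limsup_{p\uparrow1}\V^-_\Pi(e^{\kappa'h}v_0)\le U_2(1)+\varepsilon+\bigl(\kappa+(1+\varepsilon)\kappa'\bigr)h+o(h).
\end{equation}

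For $\FF$, take $\psi=1-\varepsilon$ and $\theta=0$. The liquid capital is $x=v_0-\psi F_0\ge2\varepsilon$. Fix $s<h$, consume nothing before $s$, and consume the total amount $C_s=\min\{x,(x+\psi M(s)-1)^+\}$ at a constant rate on $[s,h]$. Letting $p\uparrow1$ and then $s\uparrow h$, Fatou's lemma gives
\[
\liminf_{p\uparrow1}\V(v_0)\ge\E\bigl[C_h+U_2(x-C_h+\psi M(h))\bigr].
\]
On $\{|M(h)-1|\le\varepsilon\}$, the integrand equals $x+\psi M(h)-1+U_2(1)$. Using this expression on the complement as well changes the mean by $o(h)$. Thus
\begin{equation}\label{eq:low}
\liminf_{p\uparrow1}\V(v_0)\ge U_2(1)+\varepsilon+2(1-\varepsilon)\kappa h+o(h).
\end{equation}
By the choice of $\varepsilon$, the right side of \eqref{eq:low} exceeds that of \eqref{eq:up} for small $h$. Fix such an $h$, and then take $p$ close to $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:factor}]
Below, $C$ denotes constants that do not depend on $\Pi$. The inequality $\V\le\V^+_\Pi$ holds because $\FF\subset\FF^+_\Pi$.

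\emph{Step 1: the delayed version.} In terms of $\overline W$, the factor solves
\[
\Xi(t)=\Xi(0)+\int_0^t(\beta-\alpha_1\Gamma)(\Xi)\,ds+\alpha_1\overline W(t)+\alpha_2B(t).
\]
This equation can be solved path by path, so $(W,B)$ and $(\overline W,B)$ generate the same filtration. At $t\in[t_{k-1},t_k)$, the optimal strategy for $\FF^+_\Pi$ is therefore a functional of $\overline W$ on $[0,t]$ and $B$ on $[0,t_k]$. The path of $\widehat B$ on $[0,t_k]$ depends only on $B'$ and on $B$ up to $t_{k-1}$. For frozen $B'$, the delayed version is thus $\FF$-progressive.

\emph{Step 2: a change of measure.} Let $\widehat\Xi$ solve the same equation with $\widehat B$ in place of $B$, and put $\Delta=\Gamma(\widehat\Xi)-\Gamma(\Xi)$. By Gronwall's lemma,
\[
\int_0^T|\Delta|^2dt\le\delta^2:=C\int_0^T|B-\widehat B|^2dt .
\]
Each coordinate of $B(t)-\widehat B(t)$ is centred Gaussian with variance at most $2h$. Hence every $L^a$-norm of $\delta$ with $a<\infty$ is $O(\sqrt h)$.

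Work in the filtration $\F^W(t)\vee\sigma(B,B')$. Conditionally on $(B,B')$, $\delta$ is constant, so Novikov's condition holds. We obtain an equivalent probability $\widehat\Prob$ with
\[
\ell:=\log\frac{d\widehat\Prob}{d\Prob}=\int_0^T\Delta^\top d\widehat W+\frac12\int_0^T|\Delta|^2dt,\qquad\widehat W=W-\int_0^\cdot\Delta\,dt .
\]
Under $\widehat\Prob$, the law of $(B,B')$ is unchanged, and $\widehat W$ is a Wiener process independent of it. Moreover, $\overline W=\widehat W+\int_0^\cdot\Gamma(\widehat\Xi)\,dt$, so $\widehat\Xi$ solves \eqref{eq:factor} driven by $(\widehat W,\widehat B)$. Therefore $(\overline W,\widehat B)$ has the same law under $\widehat\Prob$ as $(\overline W,B)$ has under $\Prob$.

The wealth equation reads $dX=(rX-c)\,dt+\theta^\top d\overline W$, and $r$ and the payments are functionals of $\overline W$. So under $\widehat\Prob$ the delayed version satisfies all constraints. Its realized utility $\Upsilon\ge0$ has the same law as that of the optimal strategy for $\FF^+_\Pi$, and in particular $\widehat\E\,\Upsilon=\V^+_\Pi(v_0)$. By equivalence, the constraints also hold $\Prob$-a.s. Freezing $B'$ gives $\E\,\Upsilon\le\V(v_0)$.

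\emph{Step 3: the estimate.} Let $q>1$ have conjugate exponent $q'$. By the inequalities of H\"older and Burkholder--Davis--Gundy,
\[
\V^+_\Pi(v_0)-\E\,\Upsilon=\widehat\E[\Upsilon(1-e^{-\ell})]\le\|\Upsilon\|_{L^q(\widehat\Prob)}\|\ell\|_{L^{q'}(\widehat\Prob)}\le C\sqrt h\,\|\Upsilon\|_{L^q(\widehat\Prob)} .
\]
It remains to bound the last norm uniformly in $\Pi$. This is immediate for bounded utility functions. In the other case, choose $q$ with $s=pq<1$, and use $x^s\le Zx+Z^{-s/(1-s)}$. For the optimal strategy for $\FF^+_\Pi$, this gives
\[
\widehat\E\,\Upsilon^q\le C\,\E\Bigl[1+\int_0^T\bigl(Zc+Z^{-s/(1-s)}\bigr)dt+Z(T)X(T)+Z(T)^{-s/(1-s)}\Bigr].
\]
The right side is bounded uniformly in $\Pi$, by \eqref{eq:total} and because $r$ and $\gamma$ are bounded. Hence
\[
\V^+_\Pi(v_0)-C\sqrt h\le\E\,\Upsilon\le\V(v_0)\le\V^+_\Pi(v_0),
\]
which proves both assertions.
\end{proof}

\end{document}
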